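\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\let\scr\mathscr
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}
\def\EE{\mathbb{E}}
\def\GG{\mathbb{G}}
\def\RR{\mathbb{R}}
\def\MM{\mathsf{M}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\dd{{\rm d}}
\def\Vol{\mathop{\rm Vol}\nolimits}
\def\1{\mathbf{1}}

\begin{document}
\title{On the Memory of Efficient Adaptive Filters for Hidden Diffusions with
Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a partially observed nonlinear diffusion with small noises and an
unknown vector parameter. We ask how much a recurrent procedure must remember
in order to estimate the parameter and the hidden state efficiently, up to a
polynomially small remainder. No learning interval is assumed. The minimal
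memory is bounded from below and from above by one explicit volume function.
For piecewise analytic systems an efficient filter with a fixed number of
registers exists if and only if a certain rank is finite. This holds whenever
the parameter is identifiable from the start, even from a scalar observation.
For linear systems with piecewise constant coefficients and infinite rank the
memory has exact order $\ln^2(1/\eps)/\ln\ln(1/\eps)$. This happens already for
a scalar system which rests before a step input, and there we find the
constant.
\end{abstract}

\section{Introduction}

We study adaptive filtering for the system
\begin{align}
\label{1}
\dd X_t&=f(\vt,t,Y_t)\,\dd t+\eps\,\dd W_t,& X_0&=0,\\
\label{2}
\dd Y_t&=a(\vt,t,Y_t)\,\dd t+\eps\, b(\vt,t,Y_t)\,\dd V_t,& Y_0&=y_0(\vt),
\end{align}
on $0\le t\le T$. The process $X_t\in\RR^k$ is observed, $Y_t\in\RR^n$ is
hidden, and $W,V$ are independent standard Wiener processes. The matrix $b$ may
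be degenerate. The parameter $\vt$ belongs to a closed bounded box
$\Theta\subset\RR^d$ with nonempty interior. We estimate the pair
$U_t=(\vt,Y_t)$ from $X^t=(X_s,0\le s\le t)$ as $\eps\to0$.

For linear systems the maximum likelihood and Bayes estimators of $\vt$ are
asymptotically efficient \cite{Kut94}. For nonlinear systems consistency and
asymptotic normality were studied in \cite{JL95,LW02}. When $\vt$ is known, the
extended Kalman filter is asymptotically optimal \cite{Pic91}; for recursions of
higher order with small state noise see \cite{Kur26}.

Kutoyants and Zhou \cite{KZ} asked for an {\it estimator-process} which uses
only the past, is easy to calculate and is asymptotically efficient. In the
scalar linear case they estimate $\vt$ on a vanishing {\it learning interval}
and improve this estimator by one step of Fisher scoring. They also prove a
minimax bound for the estimation of $m(\vt,t)=\Ex_\vt(Y_t|X^t)$. Their filter
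which attains this bound is an integral over the whole record, recalculated for
every new value of the estimator. The method has since been applied to other
models and to unknown initial values \cite{Kut23,Kut25}, again starting from an
interval on which $\vt$ can be learned. Such an interval need not exist. If a
linear system starts at rest, then the law of $X/\eps$ does not depend on
$\eps$ until an input arrives (see \cite{Kh05,KZ}). The early observations are
still needed, but the weights with which they must be integrated depend on
$\vt$, which becomes known only later.

Hanzon and Hazewinkel \cite{HH81} asked whether a machine driven by the current
observations can produce the best estimate of an unknown linear system, and how
large this machine must be. For the exact conditional law the associated Lie
algebra is infinite-dimensional \cite{KMH83}. This leaves open the question for
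asymptotically efficient estimators, which we answer here in the small noise
limit.

Let $\MM_\eps(\gamma)$ be the logarithm of the least number of states of a
recurrent procedure which is efficient up to a relative error $\eps^\gamma$. No
regularity is imposed on the procedure. We introduce a function $H$, calculated
from linear differential equations along the limit trajectories, and prove that
for every small $\kappa>0$
\begin{align}
\label{3}
(1-o(1))\,H(\eps,\eps^{\gamma-\kappa})\le \MM_\eps(\gamma)\le
H(\eps^{1-\kappa},\eps^{\gamma+\kappa})+C\ln\frac1\eps
\end{align}
(Theorem \ref{T2}). A filter with a fixed number of registers, each holding
$O(\ln(1/\eps))$ digits, has logarithmic memory. For piecewise analytic systems
we show that such a filter can be efficient for some $\gamma>0$ if and only if
a rank $r$ is finite (Theorem \ref{T3}). In particular, the restriction $k\ge d$
suggested in \cite{KZ} is not needed. For linear systems with piecewise constant
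coefficients and $r=\infty$ we find the exact order of the memory (Theorem
\ref{T4}). For the step response
\begin{align}
\label{4}
\dd X_t=Y_t\,\dd t+\eps\,\dd W_t,\qquad
\dd Y_t=\left(-\vt Y_t+\1_{\{t>\tau\}}\right)\dd t+\eps\,\dd V_t,\quad Y_0=0,
\end{align}
we obtain
\begin{align}
\label{5}
\MM_\eps(\gamma)\sim\frac{\gamma^2}{4}\;\frac{\ln^2(1/\eps)}{\ln\ln(1/\eps)} .
\end{align}
In this example no Lipschitz recursion of fixed dimension attains the minimax
bound, even if no rate is required.

The construction has two parts. The first replaces the learning interval: a few
linear statistics track the set of parameters which are still compatible with
the data. The second keeps a short surrogate of the past record, which gives
nearly the right score for every parameter in this set, and applies one step of
scoring to it.

Several tools come from elsewhere. We use random linear sketches
\cite{AMS99,HK99}, greedy bases \cite{Bin11} and the coding of ellipsoids
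\cite{KT59}. Rank bounds for smooth realizations are familiar in system theory;
see \cite{Em26} for a recent one in filtering. For identically distributed
samples, inference with limited memory is surveyed in \cite{BOS23}, and the code
length of approximately sufficient statistics is found in \cite{HT18}. Delayed
identifiability does not occur in that setting.

\section{Efficient estimation}

A dot means differentiation in $\vt$ and a prime differentiation in time. We
write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the scalar product and
the norm of $L^2[0,t]$. Positive constants $c,C$ do not depend on $\eps$ and
$\vt$. Let $y_t(\vt)$ be the solution of \eqref{2} for $\eps=0$, and put
$$
S(\vt,t)=f(\vt,t,y_t(\vt)),\qquad u_t(\vt)=(\vt,y_t(\vt)).
$$
Throughout the paper we assume the {\it Conditions} ${\scr R}$:

${\scr R}_1.$ {\it There are points $0=\tau_0<\tau_1<\dots<\tau_{i_*}=T$ such
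that on each piece $[\tau_{i-1},\tau_i]$ the coefficients $f,a,b$ are given by
infinitely differentiable functions of $(\vt,t,y)$, for $\vt$ in a
neighbourhood of $\Theta$. These functions and their derivatives grow at most
polynomially in $y$, and $\partial_ya,\partial_yb$ are bounded, uniformly in
$(\vt,t)$. The function $y_0(\cdot)$ is infinitely differentiable.}

${\scr R}_2.$ {\it For some $T_0\le T$ the map
$\vt\mapsto S(\vt)\in L^2[0,T_0]$ and its derivative are injective on $\Theta$.}

By compactness, ${\scr R}_2$ gives
\begin{align}
\label{6}
\|S(\vt_1)-S(\vt_2)\|_{T_0}\ge c\,|\vt_1-\vt_2| .
\end{align}
Nothing is assumed about identifiability before $T_0$.

Let $A=\partial_ya$, $B=b$ and $F=\partial_yf$, all taken at $(\vt,t,y_t(\vt))$.
For $(v,p_0)\in\RR^d\times\RR^n$ consider the usual Hamiltonian system of linear
estimation
\begin{align}
\label{7}
z'=Az+BB^\top p,\quad z_0=0,\qquad p'=-A^\top p+F^\top g,\qquad g=\dot Sv+Fz,
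\end{align}
where $p$ starts from $p_0$. We write $g(t)=G(\vt,t)(v,p_0)$ and call the $d+n$
columns of the matrix $G(\vt,\cdot)$ the {\it weights} at $\vt$. They are smooth
in $(\vt,t)$ on each piece. Define a square matrix $J_t(\vt)$ by
$$
J_t(\vt)(v,p_0)=\Big(\int_0^t\dot S^\top g\,\dd s-\dot y_t^\top p_t,\;p_t\Big).
$$
It is invertible for $t\ge T_0$. Indeed,
$(p\cdot z)'=|g|^2-g\cdot\dot Sv+|B^\top p|^2$. If $J_t(v,p_0)=0$, then
integration gives $g=0$ on $[0,t]$. Hence $p=0$, $z=0$, $\dot Sv=0$, and $v=0$ by
${\scr R}_2$. The inverse and its derivative in $\vt$ are bounded on
$[T_0,T]\times\Theta$. The definition of $J_t$ also gives
\begin{align}
\label{8}
J_t(\vt)^{-\top}\int_0^tG(\vt,s)^\top\dot S(\vt,s)\,\dd s=\dot u_t(\vt).
\end{align}
For $t\ge T_0$ introduce
\begin{align}
\label{9}
\Psi_t(\vt)&=u_t(\vt)+J_t(\vt)^{-\top}\int_0^tG(\vt,s)^\top
\left[\dd X_s-S(\vt,s)\,\dd s\right],\\
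R_t(\vt)&=\sum_\lambda\left(\|g\|_t^2+\|B^\top p\|_t^2\right).\nonumber
\end{align}
The sum is over the coordinate vectors $\lambda$ of $\RR^{d+n}$, and $(g,p)$
solves \eqref{7} with $(v,p_0)=J_t(\vt)^{-1}\lambda$.

The next theorem shows that $R_t$ is the minimax risk and that an estimator
which nearly attains it must be close to $\Psi_t$. Let $\pi_\nu$ be the
probability density proportional to $(\nu^2-|\vt-\vt_0|^2)_+^3$, where
$\eps\le\nu\le1$ and the support is contained in $\Theta$. We denote by $\EE$ the
expectation when $\vt$ has this density.

\begin{theorem}
\label{T1}
Let $t\in[T_0,T]$. Then $\eps^{-2}\Ex_\vt|\Psi_t(\vt)-U_t|^2=R_t(\vt)+O(\eps)$
uniformly in $\vt$. Every estimator $U^\star$ based on $X^t$ satisfies
\begin{align}
\label{10}
\eps^{-2}\EE|U^\star-U_t|^2\ge\EE R_t(\vt)+\frac{\eps^{-2}}2\,
\EE|U^\star-\Psi_t(\vt)|^2-C\Big(\eps+\frac{\eps^2}{\nu^2}\Big).
\end{align}
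Both statements hold for each coordinate separately.
\end{theorem}
{\bf Proof.} As in the van Trees inequality \cite{GL95} we integrate by parts,
but we do so in $\vt$ and $V$ together. Fix $\lambda$, take the corresponding
$v,z,p,g$, and mark this coordinate by the subscript $\lambda$. Put
$f_s=f(\vt,s,Y_s)$ and let $\dd\xi=A\xi\,\dd s+B\,\dd V$, $\xi_0=0$. Let
${\rm D}$ be the Malliavin derivative with respect to $V$ in the direction
$B^\top p$. Under ${\scr R}_1$ the solution of \eqref{2} is differentiable in
$\vt$ and in $V$, and its derivatives solve the linearized equations
\cite{Kut94,Nu06}. The Gronwall and Burkholder inequalities give
\begin{align}
\label{11}
\begin{aligned}
Y&=y+\eps\xi+O(\eps^2),&\qquad f&=S+\eps F\xi+O(\eps^2),\\
\dot f&=\dot S+O(\eps),& {\rm D}f&=\eps Fz+O(\eps^2).
\end{aligned}
\end{align}
Here $\dot f$ is the total derivative, and the bounds hold for moments of all
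orders, uniformly in $\vt$ and in time. By the It\^o formula
$p_t\cdot\xi_t=\langle g,F\xi\rangle_t+\int_0^tB^\top p\cdot\dd V$. Therefore
\begin{align*}
\Psi_\lambda-u_\lambda&=\eps\Big(\int_0^tg\cdot\dd W+\langle
g,F\xi\rangle_t\Big)+O(\eps^2),\\
\Psi_\lambda-U_\lambda&=\eps\Delta+O(\eps^2),\qquad
\Delta=\int_0^tg\cdot\dd W-\int_0^tB^\top p\cdot\dd V .
\end{align*}
This proves the first statement.

Put $\ell=\ell_0+\ell_1$, where
$$
\ell_0=\eps\,\frac{{\rm div}(\pi_\nu v)}{\pi_\nu},\qquad
\ell_1=\int_0^t\big(\dot fv+\eps^{-1}{\rm D}f\big)\cdot\dd W-\int_0^tB^\top
p\cdot\dd V .
$$
Then $\EE\ell_0^2\le C\eps^2/\nu^2$, $\Ex_\vt\ell_1=0$ and
$\ell_1=\Delta+O(\eps)$. We claim that $\EE(\ell\,|X^t)=0$. For a bounded
measurable $\varphi$ and $x\in L^2[0,t]$ let
$\Xi(x)=\Ex\,\varphi(\int_0^\cdot x\,\dd s+\eps W)$. By the Cameron--Martin
formula $\Xi$ has the bounded continuous derivative
$\tilde x\mapsto\eps^{-1}\Ex[\varphi\int\tilde x\cdot\dd W]$, and
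$\Ex_\vt\varphi(X^t)=\Ex_\vt\Xi(f)$. The chain rule and the Gaussian identity
$\Ex_\vt{\rm D}\Xi(f)=\Ex_\vt[\Xi(f)\int B^\top p\cdot\dd V]$ give
$$
\Ex_\vt[\varphi(X^t)\ell_1]=\eps\,v\cdot\nabla_\vt\Ex_\vt\varphi(X^t).
$$
Integration by parts against $\pi_\nu$ proves the claim.

Since $\Ex_\vt[\xi_s\int_0^tB^\top p\cdot\dd V]=z_s$, we have by \eqref{8}
$$
\Ex_\vt[\Psi_\lambda\ell_1]=\eps\langle g,g-Fz\rangle_t+O(\eps^2)
=\eps\,\dot u_\lambda v+O(\eps^2).
$$
Further, $\Ex_\vt\Psi_\lambda=u_\lambda+O(\eps^2)$, so that
$\EE[\Psi_\lambda\ell_0]=-\eps\,\EE[\dot u_\lambda v]+O(\eps^2)$. Hence
$\EE[\Psi_\lambda\ell]=O(\eps^2)$. We may assume that $U^\star_\lambda$ is square
integrable. Then $\omega=(U^\star_\lambda-\Psi_\lambda)/\eps$ satisfies
$\EE[\omega\ell]=O(\eps)$. The variables $(\Psi_\lambda-U_\lambda)/\eps$ and $\ell$
differ by at most $C\eps/\nu$ in $L^2$. Therefore
$$
\eps^{-2}\EE(U^\star_\lambda-U_\lambda)^2\ge\EE\Delta^2+\EE\omega^2-C\eps-
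C\frac\eps\nu\,(\EE\omega^2)^{1/2},
$$
and \eqref{10} follows.\hfill$\square$

\bigskip

Accordingly, we call $U_t^\star$ {\it asymptotically efficient} if for all
interior points $\vt_0$
\begin{align}
\label{12}
\lim_{\nu\to0}\,\limsup_{\eps\to0}\sup_{|\vt-\vt_0|<\nu}\eps^{-2}
\Ex_\vt|U_t^\star-U_t|^2=R_t(\vt_0).
\end{align}
The risks of estimating $Y_t$ and $m(\vt,t)$ differ by a term which does not
depend on the estimator. So this extends the notions of efficiency used in
\cite{KZ}.

\section{Memory of recurrent procedures}

Let $h=T/\lceil\eps^{-4}\rceil$, and call $s_i=ih$ the {\it sampling times}. A
{\it recurrent procedure} has the form
\begin{align}
\label{13}
Z_i=\varphi_i(Z_{i-1},X_{s_i}-X_{s_{i-1}}),\qquad U^\star_{s_i}=\chi_i(Z_i),
\end{align}
where $Z_0$ is fixed and $Z_i$ takes values in a finite set ${\cal Z}$. The
measurable functions $\varphi_i,\chi_i$ are arbitrary and may depend on $\eps$.
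The {\it memory} of the procedure is $\ln|{\cal Z}|$. We call the procedure {\it
efficient of order} $\gamma\in(0,1)$ if
\begin{align}
\label{14}
\sup_{\vt\in\Theta}\;\max_{s_i\ge T_0}\;\eps^{-2}\,\Ex_\vt
|U^\star_{s_i}-\Psi_{s_i}(\vt)|^2\le\eps^{2\gamma}.
\end{align}
Its normalized error is then asymptotically normal, and its normalized risk is
$R_{s_i}(\vt)+O(\eps^\gamma)$. Let $\MM_\eps(\gamma)$ be the least memory of such
a procedure.

Introduce the compact subsets of $L^2[0,t]$
$$
\GG_t(\vt_0,\rho)=\left\{\mbox{weights at }\vt:\ \vt\in\Theta,\
\|S(\vt)-S(\vt_0)\|_t\le\rho\right\}.
$$
For $\rho=\eps$ these are the weights of the parameters which cannot yet be
distinguished reliably from $\vt_0$. Let $\Vol_t(g_1,\dots,g_m)$ be the square
root of the Gram determinant in $L^2[0,t]$. It equals $\sigma_1\cdots\sigma_m$,
where $\sigma_i$ is the distance from $g_i$ to the span of $g_1,\dots,g_{i-1}$.
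Define
$$
H_t(\rho,\delta)=\sup\left\{\ln\frac{\Vol_t(g_1,\dots,g_m)}{\delta^m}:\
m\ge0,\ \vt_0\in\Theta,\ g_i\in\GG_t(\vt_0,\rho)\right\}
$$
and $H(\rho,\delta)=\sup_{t\le T}H_t(\rho,\delta)$. This function is nonnegative,
increases in $\rho$ and decreases in $\delta$.

\begin{theorem}
\label{T2}
Let the conditions ${\scr R}$ hold and $0<\kappa<\gamma<1$. Then, as $\eps\to0$,
the inequalities \eqref{3} hold with a constant $C=C(\gamma,\kappa)$. Moreover,
$\MM_\eps(\gamma)\ge d\ln(1/\eps)-C$.
\end{theorem}

The proof occupies the next three sections. We first collect some properties of
volumes. Let $\GG$ be a subset of the ball of radius $C_0$ in a Hilbert space,
and let $H(\delta)$ be the supremum of $\ln(\delta^{-m}\Vol(g_1,\dots,g_m))$ over
its finite families. Its {\it width} $w_N$ is the infimum, over subspaces of
dimension at most $N$, of the largest distance from a point of $\GG$ to the
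subspace.

\begin{proposition}
\label{P1}
Let $g_1,\dots,g_m\in\GG$ and $0<\delta_1<\delta\le C_0$.
\begin{enumerate}
\item $\Vol(g_1,\dots,g_m)\le\prod_{j=0}^{m-1}(\sqrt m\,w_j)$.
\item If $w_N\le\delta/2$, then $H(\delta)\le N\ln(2C_0/\delta)$.
\item If $\Vol(g_1,\dots,g_m)\ge\delta^m$, then
$m\ln(\delta/\delta_1)\le H(\delta_1)$.
\end{enumerate}
\end{proposition}
{\bf Proof.} The volume is the product of the singular values
$\mu_1\ge\dots\ge\mu_m$ of the matrix with columns $g_i$, and
$\sum_{i>j}\mu_i^2\le mw_j^2$. This gives the first claim. The second is clear if
$m\le N$ or $N=0$. Otherwise the inequality of arithmetic and geometric means
gives
$$
\Vol^2\le\Big(\frac{mC_0^2}N\Big)^N\Big(\frac{m\delta^2}{4(m-N)}\Big)^{m-N}
\le2^mC_0^{2N}\Big(\frac{\delta^2}4\Big)^{m-N}
\le\delta^{2m}\Big(\frac{2C_0}\delta\Big)^{2N}.
$$
The third claim follows from the definition of $H(\delta_1)$.\hfill$\square$

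\bigskip

Approximation by piecewise polynomials shows that the widths of the set of all
weights decrease faster than any power. Hence, uniformly in $\rho$,
\begin{align}
\label{15}
H(\rho,\delta)\le\delta^{-o(1)}\qquad\mbox{as }\delta\to0 .
\end{align}

\section{Lower bound}

The lower bound uses only that the past must pass through the state at one
instant.

\begin{proposition}
\label{P2}
There are $C,\beta_0>0$ with the following property. Let $Z$ be a function of
$X^t$ with values in a finite set ${\cal Z}$, and let $U^\star$ be a function of
$Z$ and $(X_s-X_t,\,t\le s\le T)$. Let $\delta>0$ and $0<\beta\le\beta_0$.
Suppose that for $i=1,\dots,m$
$$
\|S(\vt_i)-S(\vt_0)\|_t\le\eps,\qquad
\Pb_{\vt_i}\left(|U^\star-\Psi_T(\vt_i)|>\eps\delta\right)\le\beta,
$$
and $\|g_i-\tilde g_i\1_{[0,t]}\|_T\le\delta\sqrt\beta$, where $\tilde g_i$ is a
weight at $\vt_i$. Then
$$
\ln|{\cal Z}|\ge\Big(1-\frac C{\ln(1/\beta)}\Big)
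\ln\frac{\Vol_T(g_1,\dots,g_m)}{(C\delta)^m}.
$$
\end{proposition}
{\bf Proof.} We use twice the inequality for the Kullback--Leibler divergence
\begin{align}
\label{16}
{\rm KL}(\Qb\,|\,\Pb)\ge\Qb(E)\ln\frac1{\Pb(E)}-\ln2,
\end{align}
valid for every event $E$. Let $W,\tilde W$ be independent Wiener processes. Let
$\Qb_i$ be the law of the process with differential
$$
S(\vt_0,s)\,\dd s+\eps\,\dd W_s\ \mbox{ on }[0,t],\qquad
S(\vt_i,s)\,\dd s+\eps\,\dd\tilde W_s\ \mbox{ on }(t,T].
$$
All these processes give the same variable $Z$. The law $\Pb_{\vt_i}$ of $X$ is a
mixture over $V$ of Gaussian shifts with drift $f$. By convexity and \eqref{11},
$$
{\rm KL}(\Qb_i\,|\,\Pb_{\vt_i})\le\eps^{-2}\left(\|S(\vt_i)-S(\vt_0)\|_t^2+
\Ex_{\vt_i}\|f-S(\vt_i)\|_T^2\right)\le C .
$$
By \eqref{16} the event $|U^\star-\Psi_T(\vt_i)|>\eps\delta$ has
$\Qb_i$-probability at most $C/\ln(1/\beta)$.

On the $i$th process one coordinate of $\eps^{-1}J_T(\vt_i)^\top\Psi_T(\vt_i)$
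equals
$$
\int_0^t\tilde g_i\cdot\dd W+\int_t^T\tilde g_i\cdot\dd\tilde W+{\rm const}.
$$
The first integral differs from $\int_0^Tg_i\cdot\dd W$ by more than $\delta$ with
probability at most $\beta$. Replacing $\Psi_T$ by $U^\star$, we obtain a function
of $(Z,\tilde W)$ which is within $C_1\delta$ of $\int_0^Tg_i\cdot\dd W$ with
probability at least $1-\beta_1$. Here $\beta_1=C/\ln(1/\beta)\le1/2$ if $\beta_0$
is small.

We may assume that the $g_i$ are linearly independent. Let $e_i$ be their
Gram--Schmidt basis and $\zeta_i=\int_0^Te_i\cdot\dd W$. The $\zeta_i$ are
independent standard normal variables, and $\int_0^Tg_i\cdot\dd W$ is
$\sigma_i\zeta_i$ plus a linear combination of $\zeta_1,\dots,\zeta_{i-1}$. So a
function of $N_i=(Z,\tilde W,\zeta_1,\dots,\zeta_{i-1})$ is within
$C_1\delta/\sigma_i$ of $\zeta_i$ with probability at least $1-\beta_1$. Under the
product of the laws of $N_i$ and $\zeta_i$ this event has probability at most
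$C_1\delta/\sigma_i$. By \eqref{16} the mutual information satisfies
$$
I(\zeta_i;N_i)\ge(1-\beta_1)\ln\frac{\sigma_i}{4C_1\delta};
$$
this is trivial when the right side is negative. Finally, the chain rule gives
$$
\ln|{\cal Z}|\ge I(Z;\zeta_1,\dots,\zeta_m\,|\,\tilde W)=\sum_{i=1}^mI(\zeta_i;N_i),
$$
and the proposition follows.\hfill$\square$

\bigskip

\noindent{\bf Proof of the lower bounds in Theorem \ref{T2}.} Take
$g_1,\dots,g_m\in\GG_t(\vt_0,\eps)$ and extend them by zero. Apply Proposition
\ref{P2} at the last sampling time not exceeding $t$, with
$\delta=\eps^{\gamma-\kappa/2}$ and $\beta=\eps^\kappa$. The probability bound
follows from \eqref{14}. The change of $t$ alters each $g_i$ by at most
$C\sqrt h\le\eps^\gamma=\delta\sqrt\beta$. Since $C\delta\le\eps^{\gamma-\kappa}$,
we obtain the left inequality in \eqref{3}.

Further, for every $\vt$ some value of $U_T^\star$ lies within $C\eps$ of
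$u_T(\vt)$. So $|{\cal Z}|$ balls of radius $C\eps$ cover $\Theta$, and
$|{\cal Z}|\ge c\,\eps^{-d}$.\hfill$\square$

\bigskip

{\bf Case of a system at rest.} Suppose that $S(\vt,\cdot)$ does not depend on
$\vt$ on $[0,\tau]$. Then the lower bound follows from a condition on the risk
alone. Let $r_\tau\le\infty$ be the dimension of the span of all weights in
$L^2[0,\tau]$.

\begin{proposition}
\label{P3}
In this case the following statements hold.
\begin{enumerate}
\item Let $0<\kappa<\gamma\le1/2$. If a procedure \eqref{13} satisfies
$$
\eps^{-2}\Ex_\vt|U_T^\star-U_T|^2\le R_T(\vt)+\eps^{2\gamma}\quad\mbox{for all
}\vt,
$$
then its memory is at least $(1-o(1))H_\tau(0,\eps^{\gamma-\kappa})$.
\item Let $U_T^\star=\chi_\eps(Z_\eps,(X_s-X_\tau)_{s\ge\tau})$ satisfy \eqref{12},
where $Z_\eps\in\RR^N$ is a function of $X^\tau$. Suppose that $Z_\eps$, and the
Lipschitz constant of $\eps^{-1}\chi_\eps$ in its first argument on each ball, are
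bounded in probability uniformly in $\eps$ and $\vt$. Then $N\ge r_\tau$.
\end{enumerate}
\end{proposition}

In the second statement one should think of $Z_\eps$ as the deviation of the
state of a filter from its noise-free value, divided by $\eps$.

\medskip

\noindent{\bf Proof.} 1. Within distance $\eps^{1-\gamma}$ of any $\vt_i\in\Theta$
there is a ball of radius $\nu=c\,\eps^{1-\gamma}$ contained in $\Theta$. By
\eqref{10} it contains a point $\tilde\vt_i$ with
$\Ex_{\tilde\vt_i}|U_T^\star-\Psi_T(\tilde\vt_i)|^2\le C\eps^{2+2\gamma}$. The
weights at $\vt_i$ and $\tilde\vt_i$ differ by at most
$C\eps^{1-\gamma}\le C\eps^\gamma$. We repeat the preceding proof with the points
$\tilde\vt_i$ and $\beta=C\eps^\kappa$.

2. For a finite $m\le r_\tau$ choose weights $g_1,\dots,g_m$ which are linearly
independent on $[0,\tau]$, and set them to zero after $\tau$. By continuity they
can be taken at interior points $\vt_i$. Fix $\beta$ and $\delta<1$. Use
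\eqref{10} and \eqref{12}, taking first $\nu$ and then $\eps$ small. We find points
$\tilde\vt_i$, as close to $\vt_i$ as we wish, with
$\Pb_{\tilde\vt_i}(|U_T^\star-\Psi_T(\tilde\vt_i)|>\eps\delta/2)\le\beta/2$.

Outside an event of probability $\beta/2$, $Z_\eps$ lies in a fixed ball and the
Lipschitz constant on this ball is at most a fixed $L$. Replace $Z_\eps$ by the
nearest point of a $\delta/(2L)$-net of the ball. The net can be chosen with at
most $(C_\beta/\delta)^N$ points. Proposition \ref{P2} gives
$$
N\ln\frac{C_\beta}\delta\ge\Big(1-\frac C{\ln(1/\beta)}\Big)
\ln\frac{\Vol_\tau(g_1,\dots,g_m)}{(C\delta)^m}.
$$
Letting $\delta\to0$ and then $\beta\to0$, we obtain $N\ge m$.\hfill$\square$

\section{Preliminary estimator}

We turn to the upper bound. In this section and the next, $\vt_0$ is the true
value, $\eps$ is small, and
$$
\eta=\frac{\min(\kappa,1-\gamma)}{12},\qquad\rho=\eps^{1-5\eta},\qquad
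\delta=\eps^{\gamma+9\eta}.
$$
Functions on subintervals are extended by zero.

Choose sampling times $0=t_0<\dots<t_K=T$ with $t_j-t_{j-1}\le\eps^\eta$ and
$K\le C\eps^{-\eta}$. We include the first sampling time which is at least $T_0$
and, for each $\tau_i$, the ends of a sampling cell which contains it. Thus each
{\it window} $(t_{j-1},t_j]$ lies in one piece or is a single cell.

Let $l=\lceil2/\eta\rceil$, and let $s\in(t_{j-1},t_j]$ be a sampling time. Denote
by ${\cal L}_s$ the space of functions on $(t_{j-1},s]$ which are constant on the
cells, with values given by a polynomial of degree less than $l$ in the number of
the cell. Its dimension is at most $kl$. Let $P_s$ be the orthogonal projection
on ${\cal L}_{t_1}\oplus\dots\oplus{\cal L}_{t_{j-1}}\oplus{\cal L}_s$. If $g$ is a
weight or $g=S(\vt)$, then by Taylor's formula
\begin{align}
\label{17}
\|g-P_sg\|_s\le C(\eps^{\eta l}+\sqrt h)\le C\eps^2 .
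\end{align}

Let $X^h$ be the step function equal to $(X_{s_i}-X_{s_{i-1}})/h$ on
$(s_{i-1},s_i]$. Its projection on ${\cal L}_s$ can be calculated recurrently.
Inside a window, we append the new value of $X^h$ to the old projection and
project on ${\cal L}_{s+h}$. This is exact, because restrictions of functions from
${\cal L}_{s+h}$ belong to ${\cal L}_s$. After each step we round the coordinates in
an orthonormal basis to multiples of $\eps^6$. We call the result
$b_s\in{\cal L}_s$ the {\it buffer}. It is emptied at the start of each window.

The function $\bar b_s=b_{t_1}+\dots+b_{t_{j-1}}+b_s$ is used in the proofs but is
not stored. Adding the rounding errors, we get
\begin{align}
\label{18}
\|\bar b_s-P_sX^h\|_s\le C\eps^2 .
\end{align}
Introduce the event
$$
\Omega_\eps=\left\{\|b_s-S(\vt_0)\1_{(t_{j-1},s]}\|_T\le\eps^{1-\eta}\ \mbox{ for all
sampling times }s\right\},
$$
where $j$ is the number of the window containing $s$. The projection of $X^h$ on
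${\cal L}_s$ is the projection of $f$ plus $\eps$ times a standard Gaussian vector
of dimension at most $kl$. By \eqref{11} and \eqref{17} each norm above is
$O(\eps)$ in moments of all orders. Hence for every $N$, uniformly in $\vt_0$,
\begin{align}
\label{19}
\Pb_{\vt_0}(\Omega_\eps^c)\le C_N\eps^N .
\end{align}

Let $\Theta_\eps\subset\Theta$ be an $\eps$-net with at most $C\eps^{-d}$ points,
and put $q=\lceil2d/\eta\rceil+2$. There is a linear map $\Pi$ from the range of
$P_T$ to $\RR^q$ such that
\begin{align}
\label{20}
\|\Pi\|\le\eps^{-\eta},\qquad|\Pi x|\ge\eps^\eta\|x\|_T
\end{align}
for all $x=P_{t_j}(S(\vt_1)-S(\vt_2))$ with $j\le K$ and
$\vt_1,\vt_2\in\Theta_\eps$. To see this, take a matrix with independent standard
normal entries. Then $\Ex\|\Pi\|^2\le qklK\le C\eps^{-\eta}$. The second inequality
fails for a given $x$ with probability at most $\eps^{\eta q}$, and there are at
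most $C\eps^{-2d-\eta}$ vectors $x$. So \eqref{20} holds with probability
$1-O(\eps^\eta)$. We fix one such map.

Put $\Lambda_0=0$. At the end of the $j$th window let $\Lambda_j$ be the vector
$\Lambda_{j-1}+\Pi b_{t_j}$, rounded to multiples of $\eps^6$. Define the
preliminary estimator by
\begin{align}
\label{21}
\bar\vt_j=\arg\min_{\vt\in\Theta_\eps}|\Lambda_j-\Pi P_{t_j}S(\vt)|,
\end{align}
with a fixed rule for ties. Before $T_0$ it need not be consistent, but it
recovers the limit drift at all times $t_j$.

\begin{proposition}
\label{P4}
On $\Omega_\eps$ we have $\|S(\bar\vt_j)-S(\vt_0)\|_{t_j}\le\rho$ for all $j$, and
$|\bar\vt_j-\vt_0|\le C\rho$ if $t_j\ge T_0$.
\end{proposition}
{\bf Proof.} Take $\vt_1\in\Theta_\eps$ with $|\vt_1-\vt_0|\le\eps$. On
$\Omega_\eps$
$$
\|\bar b_{t_j}-P_{t_j}S(\vt_1)\|_{t_j}\le\sqrt K\eps^{1-\eta}+C\eps\le
C\eps^{1-2\eta}.
$$
So $|\Lambda_j-\Pi P_{t_j}S(\vt_1)|\le C\eps^{1-3\eta}$, and by \eqref{21} the same
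bound holds with $\bar\vt_j$ in place of $\vt_1$. Now \eqref{20} gives
$\|P_{t_j}(S(\bar\vt_j)-S(\vt_1))\|_{t_j}\le C\eps^{1-4\eta}$. It remains to use
\eqref{17} and \eqref{6}.\hfill$\square$

\section{One-step estimator-process}

By Proposition \ref{P4}, on $\Omega_\eps$ the weights at the true value belong to
$\GG^j=\GG_{t_j}(\bar\vt_j,\rho)$. This set is determined by $\Lambda_j$. Choose
$g_1,g_2,\dots\in\GG^j$ by a fixed rule, so that each $g_i$ has the largest
possible distance $\sigma_i$ from the span of its predecessors. Stop when this
largest distance is at most $\delta$. Let $m$ be the number of chosen functions
and $e_1,\dots,e_m$ their Gram--Schmidt basis. For every $g\in\GG^j$
\begin{align}
\label{22}
|\langle g,e_i\rangle_{t_j}|\le\sigma_i,\qquad{\rm dist}\,(g,{\rm
span}(e_1,\dots,e_m))\le\delta .
\end{align}
By Proposition \ref{P1} and \eqref{15}, $m\le2H(\rho,\delta/2)\le\eps^{-\eta}$.

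We now define the surrogate $\hat S_j\in L^2[0,t_j]$ of the past record. Put
$\mu=3K\rho$, $\hat S_0=\hat x_0=0$, and
\begin{align}
\label{23}
\begin{aligned}
x_j&=\hat S_{j-1}+b_{t_j}-S(\bar\vt_j)\1_{[0,t_j]},\\
\hat x_j&=\sum_{i=1}^m\left[\langle x_j,e_i\rangle_{t_j}\right]_ie_i,\qquad
\hat S_j=S(\bar\vt_j)\1_{[0,t_j]}+\hat x_j .
\end{aligned}
\end{align}
Here $[\,\cdot\,]_i$ is rounding towards zero to a multiple of
$\mu\delta/\sigma_i$.

The state of the procedure consists of the buffer, the vector $\Lambda_j$ and the
$m$ rounded coordinates of $\hat x_j$. These determine $\hat S_j$, so the procedure
has the form \eqref{13}. It uses at most $kl+q+m$ {\it registers}. We say that an
overflow occurs if a coordinate of the buffer or of $\Lambda_j$ exceeds $1/\eps$ in
modulus, or if $\|x_j\|_{t_j}>\mu$. The procedure then enters an absorbing state
with output $0$.

For a sampling time $s\ge T_0$ let $j$ be the largest index with $t_j\le s$; then
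$t_j\ge T_0$. Put $\hat S^s=\hat S_j+b_s$ if $s>t_j$, and $\hat S^s=\hat S_j$ if
$s=t_j$. The {\it One-step estimator-process} is $U_s^\star=\Phi_s(\bar\vt_j)$, where
\begin{align}
\label{24}
\Phi_s(\vt)=u_s(\vt)+J_s(\vt)^{-\top}\int_0^sG(\vt,t)^\top
\big[\hat S^s(t)-S(\vt,t)\big]\,\dd t .
\end{align}

\begin{proposition}
\label{P5}
For small $\eps$ this procedure is efficient of order $\gamma$, and its memory is
at most $H(\rho,\delta/3)+C\ln(1/\eps)$.
\end{proposition}
{\bf Proof.} The buffer and $\Lambda_j$ together take at most $\eps^{-C}$ values.
Given $\Lambda_j$, the $i$th coordinate of $\hat x_j$ takes at most
$2\sigma_i/\delta+1\le3\sigma_i/\delta$ values. The product of these numbers is at
most $\exp H(\rho,\delta/3)$. This proves the bound on the memory.

Suppose that $\Omega_\eps$ occurs. We can write
\begin{align*}
x_j=\hat x_{j-1}&+(S(\bar\vt_{j-1})-S(\vt_0))\1_{[0,t_{j-1}]}
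+\big(b_{t_j}-S(\vt_0)\1_{(t_{j-1},t_j]}\big)\\
&+(S(\vt_0)-S(\bar\vt_j))\1_{[0,t_j]} .
\end{align*}
Hence $\|\hat x_j\|_T\le\|x_j\|_T\le\|\hat x_{j-1}\|_T+3\rho$, and
$\|x_j\|_T\le\mu$ for all $j$. Also $\|b_s\|_T\le C$ and
$|\Lambda_j|\le C\eps^{-\eta}$, so there is no overflow.

Let $g$ be a weight at $\vt_0$. By \eqref{22},
$|\langle g,x_j-\hat x_j\rangle_{t_j}|\le(m+1)\mu\delta$. By \eqref{23},
$\bar b_s-\hat S^s=\sum_{i\le j}(x_i-\hat x_i)$. Since $\mu\le C\eps^{1-6\eta}$, we
obtain
$$
|\langle g,\bar b_s-\hat S^s\rangle_s|\le K(\eps^{-\eta}+1)\mu\delta\le
C\eps^{1+\gamma+\eta}.
$$
Further,
$$
\langle g,\bar b_s\rangle_s-\int_0^sg\cdot\dd X=\langle g,\bar
b_s-P_sX^h\rangle_s+\int_0^s(P_sg-g)\cdot\dd X ,
$$
which is $O(\eps^2)$ in $L^2$ by \eqref{17} and \eqref{18}. Comparing \eqref{9}
and \eqref{24}, we find
$$
\Ex_{\vt_0}|\Phi_s(\vt_0)-\Psi_s(\vt_0)|^2\1_{\Omega_\eps}\le
C\eps^{2+2\gamma+2\eta}.
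$$

Next we replace $\vt_0$ by $\bar\vt_j$. When $\Phi_s$ is differentiated in $\vt$,
the terms containing $\dot u_s$ and $\dot S$ cancel by \eqref{8}. So on the segment
between $\vt_0$ and $\bar\vt_j$ we have
$|\dot\Phi_s(\vt)|\le C\|\hat S^s-S(\vt)\|_s\le C\mu$. Consequently, on
$\Omega_\eps$,
$$
|\Phi_s(\bar\vt_j)-\Phi_s(\vt_0)|\le C\rho\mu\le C\eps^{2-11\eta}\le
C\eps^{1+\gamma+\eta}.
$$
Finally, the output never exceeds $C/\eps$, and $\Psi_s(\vt_0)$ has bounded moments.
By \eqref{19} the contribution of $\Omega_\eps^c$ is negligible. Thus the left side
of \eqref{14} is at most $C\eps^{2\gamma+2\eta}\le\eps^{2\gamma}$.\hfill$\square$

\bigskip

Since $\rho\le\eps^{1-\kappa}$ and $\delta/3\ge\eps^{\gamma+\kappa}$, this completes
the proof of Theorem \ref{T2}.

\section{On finite-dimensional filters}

Every register of our procedure takes at most $\eps^{-C}$ values. We call a
procedure {\it finite-dimensional} if its state consists of a bounded number of
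such registers. Its memory is then $O(\ln(1/\eps))$, which by Theorem \ref{T2} is
the smallest possible order. Define the {\it rank} of the system by
$$
r=\sup_{t\le T}\;\sup_{\vt_0\in\Theta}\;\dim{\rm span}\;\GG_t(\vt_0,0).
$$
It is the largest number of linearly independent weights among parameters whose
limit outputs have coincided so far. Introduce the condition

${\scr A}.$ {\it The functions in ${\scr R}_1$ are real analytic, on a
neighbourhood of each closed piece.}

\begin{theorem}
\label{T3}
Let the conditions ${\scr R}$ and ${\scr A}$ hold. Then
$\MM_\eps(\gamma)\le C\ln^2(1/\eps)$ for every $\gamma\in(0,1)$, and:
\begin{enumerate}
\item If $r<\infty$, then for all sufficiently small $\gamma>0$ there is a
finite-dimensional procedure efficient of order $\gamma$.
\item If $r=\infty$, then $\MM_\eps(\gamma)/\ln(1/\eps)\to\infty$ for every
$\gamma\in(0,1)$. So no finite-dimensional procedure is efficient of any order.
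\item If $\vt\mapsto S(\vt)\in L^2[0,\tau_1]$ is injective, then for every
$\gamma\in(0,1)$ there is a finite-dimensional procedure efficient of order
$\gamma$.
\end{enumerate}
\end{theorem}
{\bf Proof.} On each piece the weights are approximated by polynomials of degree
$N$ with error $Ce^{-cN}$, uniformly in $\vt$. So $H(\rho,\delta)\le
C\ln^2(1/\delta)$ by Proposition \ref{P1}, and the first claim follows from Theorem
\ref{T2}.

We use the \L ojasiewicz inequality \cite[Theorem 6.4]{BM88} in the following form.
If $\phi_1,\phi_2$ are analytic near a compact box, and on this box $\phi_1$ vanishes
wherever $\phi_2$ does, then $|\phi_1|\le C|\phi_2|^\alpha$ on the box for some
$\alpha>0$.

1. Fix a piece and $r+1$ column numbers, and let $g_i$ be the corresponding weight
at $\vt_i$. The functions
$$
\phi_1=\Vol_t(g_1,\dots,g_{r+1})^2,\qquad
\phi_2=\sum_{i=1}^{r+1}\|S(\vt_i)-S(\vt_0)\|_t^2
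$$
are analytic in $(t,\vt_0,\dots,\vt_{r+1})$. By the definition of $r$, $\phi_2=0$
implies $\phi_1=0$. So for some $\alpha>0$ any $r+1$ elements of any
$\GG_t(\vt_0,\rho)$ have volume at most $C\rho^\alpha$. If $m>r$ in our procedure,
then $\delta^{r+1}\le C\rho^\alpha$. For $\gamma<\alpha/(r+1)$ this is impossible
once $\eta$ and $\eps$ are small. Hence $m\le r$.

2. For every $m$ we have $H(0,\delta)\ge m\ln(1/\delta)-C_m$. It remains to apply
Theorem \ref{T2}.

3. For $t\le\tau_1$, analyticity in time shows that $\|S(\vt)-S(\vt_0)\|_t=0$ only if
$t=0$ or $\vt=\vt_0$. Hence
$t\,|\vt-\vt_0|\le C\|S(\vt)-S(\vt_0)\|_t^{2\alpha}$ for some $\alpha>0$. So for each
$t\le T$, either $t\le\rho^\alpha$, or all parameters in the definition of
$\GG_t(\vt_0,\rho)$ lie within $C\rho^\alpha$ of $\vt_0$. Use a Taylor polynomial of
fixed large degree, in time in the first case and in $\vt$ in the second. It shows
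that $\GG_t(\vt_0,\rho)$ lies within $\delta^2/2$ of a space of bounded dimension. By
Proposition \ref{P1}, $m\ln(1/\delta)\le H(\rho,\delta^2)\le C\ln(1/\delta)$. So $m$
is bounded.\hfill$\square$

\bigskip

{\bf Case of linear systems.} Introduce the condition

${\scr L}.$ {\it On each piece $f=F(\vt)y$, $a=A(\vt)y+a_0(\vt)$ and $b=B(\vt)$, where
$F,A,a_0,B$ and $y_0$ are analytic in $\vt$.}

Sinusoidal and polynomial inputs are covered by enlarging the state. On each piece
the vector $(1,y,\dot yv,z,p)$ solves a linear equation with constant coefficients.
So every weight $g$ at $\vt$ satisfies $Q_g(\partial)g=0$ there, where
$\partial=\dd/\dd s$ and $Q_g$ is a monic polynomial of degree $N=4n+1$ with uniformly
bounded coefficients. Thus $g$ is a sum of terms $e^{\lambda s}$ with nonzero
polynomial coefficients. Let $E_i(\vt_0)\subset\mathbb{C}$ be the set of exponents
$\lambda$ which occur on $[\tau_{i-1},\tau_i]$ in the elements of
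$\GG_{\tau_i}(\vt_0,0)$.

\begin{theorem}
\label{T4}
Let the conditions ${\scr R}$ and ${\scr L}$ hold. If all the sets $E_i(\vt_0)$ are
finite, then $r<\infty$ and $\MM_\eps(\gamma)\asymp\ln(1/\eps)$ for all sufficiently
small $\gamma$. Otherwise $r=\infty$, and for every $\gamma\in(0,1)$
$$
\MM_\eps(\gamma)\asymp\frac{\ln^2(1/\eps)}{\ln\ln(1/\eps)} .
$$
\end{theorem}
{\bf Proof.} Fix a piece and shift time so that it is $[0,\tau]$. An exponent
$\lambda$ occurs in $g$ if and only if
\begin{align}
\label{25}
Q(\partial)g(s)=\omega\,e^{\lambda s}
\end{align}
for some complex polynomial $Q$ of degree less than $N$ and some unit vector
$\omega\in\mathbb{C}^k$. Both sides are annihilated by
$(\partial-\lambda)Q_g(\partial)$. So \eqref{25} means that their derivatives of
orders $0,\dots,N$ agree at $s=0$. These equations are polynomial in
$(Q,\omega,\lambda)$ and analytic in $\vt$. The condition
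$\|S(\vt)-S(\vt_0)\|_{\tau_i}^2=0$ is analytic too.

Hence $\{(\vt_0,\lambda):\lambda\in E_i(\vt_0)\}$ is globally subanalytic. We use
three properties of this class of sets \cite{DM96}. It is closed under projections;
the finite fibres of a set in the class have bounded cardinality; and an infinite
subset of the line in the class contains an interval.

Suppose that all the $E_i(\vt_0)$ are finite. Their cardinalities are then bounded.
If two limit drifts coincide up to $t\in(\tau_{i-1},\tau_i]$, then by analyticity
they coincide up to $\tau_i$. So $r\le kN\sum_i\max_{\vt_0}|E_i(\vt_0)|<\infty$, and
Theorems \ref{T2} and \ref{T3} apply.

Suppose now that some $E_i(\vt_0)$ is infinite. Its projection on the real or the
imaginary axis contains an interval. By countable subadditivity there is a subset
$E\subset E_i(\vt_0)$ whose projection has positive outer measure, and for whose
points \eqref{25} holds with uniformly bounded coefficients of $Q$. For a small $c>0$
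and every $j\ge1$, the set $E$ cannot be covered by $Nj$ discs of radius $c/j$. So we
can choose successively $\lambda_j\in E$, with $g_j,Q_j,\omega_j$ as in \eqref{25}, at
distance at least $c/j$ from all roots of $Q_{g_1},\dots,Q_{g_{j-1}}$. The operator
$$
{\cal D}_j=Q_j(\partial)\,Q_{g_1}(\partial)\cdots Q_{g_{j-1}}(\partial)
$$
annihilates $g_1,\dots,g_{j-1}$. It maps $g_j$ to $\omega_je^{\lambda_js}$ times a
number of modulus at least $(c/j)^{Nj}$.

Let ${\cal D}$ be any operator with constant coefficients of order at most $l$, and
let $|{\cal D}|$ be the sum of their moduli. For bounded $\lambda$ and smooth $g$,
\begin{align}
\label{26}
\Big|\int_0^\tau({\cal D}g)(s)\,e^{-\lambda s}s^l(\tau-s)^l\,\dd s\Big|\le
C^{l+1}\,l!\;|{\cal D}|\;\|g\|_{L^2[0,\tau]} .
\end{align}
This follows by integration by parts, which gives no boundary terms, and by the
Cauchy estimates for the derivatives of $e^{-\lambda s}s^l(\tau-s)^l$. Apply
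\eqref{26} with ${\cal D}_j$, $\lambda_j$ and $l=Nj$ to $g_j$ minus any linear
combination of its predecessors. Since $|{\cal D}_j|\le C^j$, we get
$\ln\sigma_j\ge-Cj\ln(j+1)$. In particular $r=\infty$.

Put $L=\ln(1/\delta)$. We have $\sigma_j\ge\sqrt\delta$ for $j\le cL/\ln L$. Hence
$H(0,\delta)\ge cL^2/\ln L$ for small $\delta$. On the other hand, the derivatives of
order $j$ of the weights are bounded by $C^{j+1}$. So on each piece the weights are
within $C^{j+1}/j!$ of polynomials of degree less than $j$. Proposition \ref{P1} gives
$H(\rho,\delta)\le CL^2/\ln L$ for all $\rho$, and Theorem \ref{T2} completes the
proof.\hfill$\square$

\bigskip

For a linear system at rest on its first piece the criterion is easy to apply. Let
${\cal W}(x)=F(xI-A)^{-1}B$ be the transfer function. The solution $g$ of \eqref{7}
with $v=0$ and $p_0=F^\top e$ has Laplace transform
$$
\left(I+{\cal W}(x){\cal W}(-x)^\top\right)^{-1}e-e .
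$$
So $r=\infty$ as soon as the poles of this inverse spectral density take infinitely
many values when $\vt$ varies.

\section{Two Examples}

{\bf Example 1.} Consider a damped pendulum of which only the angle is observed:
\begin{align*}
\dd X_t&=Y_{1,t}\,\dd t+\eps\,\dd W_t,\qquad\dd Y_{1,t}=Y_{2,t}\,\dd t,\\
\dd Y_{2,t}&=-(\vt_1\sin Y_{1,t}+\vt_2Y_{2,t})\,\dd t+\eps\,\dd V_t,\qquad
Y_0=(\vt_3,0).
\end{align*}
Let $\vt_1>0$ and $0<\vt_3<\pi$ on $\Theta$. We have
$$
S(\vt,0)=\vt_3,\qquad S''(\vt,0)=-\vt_1\sin\vt_3,\qquad
S'''(\vt,0)=\vt_1\vt_2\sin\vt_3 .
$$
This map of $\vt$ is injective and has nonzero Jacobian. So ${\scr R}_2$ holds for
every $T_0>0$. By Theorem \ref{T3} there is a finite-dimensional efficient adaptive
filter of any order $\gamma<1$, although $k=1$ and $d=3$.

\bigskip

{\bf Example 2.} Consider the system \eqref{4} with $0<\tau<T_0$ and
$\Theta\subset(0,\infty)$. Here $S=0$ on $[0,\tau]$, and
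$S(\vt,t)=\int_0^{t-\tau}e^{-\vt s}\dd s$ for $t>\tau$. Therefore
\begin{align}
\label{27}
\|S(\vt)-S(\vt_0)\|_t\ge c\,(t-\tau)^{5/2}|\vt-\vt_0|,\qquad t>\tau,
\end{align}
and the conditions ${\scr R}$ hold. On $[0,\tau]$ the system \eqref{7} gives $g=z$ and
$z''=(1+\vt^2)z$. So one weight vanishes there, and the other is
$$
g_x(s)=\frac{\sinh(\sqrt x\,s)}{\sqrt x},\qquad x=1+\vt^2 .
$$
We prove \eqref{5}. As before, $L=\ln(1/\delta)$.

For the lower bound take equally spaced values $x_1<\dots<x_m$ with spacing at least
$c/m$. Apply \eqref{26} with ${\cal D}=\prod_{i<j}(\partial^2-x_i)$, $\lambda=0$ and
$l=2j$. Since $g_x(s)\ge s$, we obtain
$$
\sigma_j\ge\frac{c^j}{(2j)!}\prod_{i<j}(x_j-x_i)\ge
\frac{c^j\,(j-1)!}{(2j)!\;m^{j-1}}\ge\frac{c^je^{-m}}{(2j)!}.
$$
Thus $H_\tau(0,\delta)\ge mL-m^2\ln m-Cm^2$. The choice $m=\lfloor L/(2\ln L)\rfloor$
gives
\begin{align}
\label{28}
H_\tau(0,\delta)\ge(1-o(1))\frac{L^2}{4\ln L}.
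\end{align}

For the upper bound let $\rho=\eps^{1-\kappa}$ and $\delta=\eps^{\gamma+\kappa}$, where
$\kappa<\min(\gamma,1-\gamma)$. On $[0,\tau]$ the weights are within $C^{j+1}/(2j)!$ of
the span of $s,s^3,\dots,s^{2j-1}$. On $(\tau,t]$ the set $\GG_t(\vt_0,\rho)$ is within
$\eps^2$ of a space of fixed dimension $N_0$. If $t-\tau\le\eps^{1/10}$, this follows
from Taylor's formula in time. Otherwise \eqref{27} gives
$|\vt-\vt_0|\le C\eps^{1/4}$, and we use Taylor's formula in $\vt$. So for all $t$ and
$\vt_0$ the widths of $\GG_t(\vt_0,\rho)$ satisfy
$$
w_{N_0+j}\le\frac{C^{j+1}}{(2j)!}+\eps^2 .
$$
Only families with $\Vol\ge\delta^m$ matter in the definition of $H$. For them
$m\le CL^2$ by Proposition \ref{P1}, and hence $2\sqrt m\,\eps^2<\delta$. The first
claim of that proposition gives
$$
H(\rho,\delta)\le CL+\sum_{j\ge0}\big(L+C\ln L+Cj-\ln(2j)!\big)_+
=(1+o(1))\frac{L^2}{4\ln L}.
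$$
We insert this bound and \eqref{28} in \eqref{3} and let $\kappa\to0$. This proves
\eqref{5}.

Proposition \ref{P3} adds two conclusions. First, memory of order
$\ln^2(1/\eps)/\ln\ln(1/\eps)$ is needed by any procedure whose normalized risk exceeds
the minimax bound by at most a positive power of $\eps$. Second, $r_\tau=\infty$, so no
recursion of fixed dimension which satisfies the assumptions of that proposition is
efficient in the sense of \eqref{12}. If we only replace $Y_0=0$ by $Y_0=y_0\ne0$, then
Theorem \ref{T3} gives a finite-dimensional efficient filter. Thus in this model the
condition $y_0\ne0$ of \cite{KZ} is not needed for efficient estimation, but it decides
whether efficient estimation can be done in finite dimension.

\section{Discussion}

A delay in identifiability does not by itself require a large memory. In the situation
discussed at the end of \cite{KZ} no coefficient depends on $\vt$ before a time $\tau$.
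The weights on $[0,\tau]$ then span a space of dimension at most $n$. The memory grows
when $\vt$ changes the weights while it does not yet change the limit output.

\bigskip

We have counted only the storage which depends on the observations. The functions $S$
and $G$, the map $\Pi$ and the greedy bases are determined by the model, like the
solution of a Riccati equation. We make no claim about the time needed to calculate
them or to solve \eqref{21}.

\bigskip

Some questions remain open. The two sides of \eqref{3} differ by factors $\eps^\kappa$
in the arguments of $H$ and by a logarithmic term. This was harmless in Theorems
\ref{T3} and \ref{T4} and in \eqref{5}, but we do not know the best constant when the
memory is logarithmic. For $r<\infty$ we do not know in general the largest order
$\gamma$ attainable in finite dimension. Finally, the lower bound under a condition on
the risk alone is proved only in the case of Proposition \ref{P3}; for general systems
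it uses the definition \eqref{14}.

\end{document}
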